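\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cW{{\mathcal W}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\sT{{\mathsf T}}
\def\normal{{\mathsf N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\corr}{corr}

\title{A Short Proof of the Reduction from Tensor Decomposition\\ to Learning Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network $y(x)=\sum_{i=1}^r\sigma(\<w_i,x\>)$ with Gaussian input $x\in\R^d$, centered random weights, and activation $\sigma(t)=a_0+a_1t+a_3t^3$, $a_3\neq0$. Mondelli and Montanari showed that, if overcomplete tensor decomposition is hard and $d^{3/2}\ll r\ll d^2$, then no efficient algorithm finds a network of this form that predicts noticeably better than a constant. We give a short and elementary proof. The main observation is that half of the weights have a joint density at most $e^{O(d)}$ times that of independent vectors, a factor which a union bound over the sphere absorbs. One Chernoff bound on one net then controls both the variance of the labels and their correlation with every predictor, in all Hermite degrees above two at once.

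Separately, we supply an amplification step that is absent from the original argument. It gives the conclusion with high probability even though the hardness assumption only rules out success probability $1/2$.
\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Suppose that we observe independent examples $(x,y(x))$, where $x\sim\normal(0,I_d)$ and the label comes from a two-layer network with unknown unit vectors $w=(w_i)_{i\le r}$ as weights. A \emph{learner} must return unit vectors $\hat w=(\hat w_j)_{j\le R}$, which define a predictor $\hat y$:
\begin{equation}\label{eq:model}
y(x)=\sum_{i=1}^r\sigma(\<w_i,x\>),\qquad \hat y(x)=\sum_{j=1}^R\sigma(\<\hat w_j,x\>).
\end{equation}
Unless stated otherwise, $R=r$. The output is judged by its generalization error or by its correlation with the true weights,
\[
\err(\hat w)=\E_x\big\{|y(x)-\hat y(x)|^2\big\},\qquad \corr(w,\hat w)=\max_{i,j}|\<w_i,\hat w_j\>| .
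\]
The best constant predictor has error $\Var(y)$, the variance over $x$. The weights follow the law $\cW_{d,r}$ given by
\begin{equation}\label{eq:weights}
w_i=\frac{z_i}{\|z_i\|},\qquad z_i=g_i-\frac1r\sum_{j=1}^r g_j,\qquad g_1,\dots,g_r\sim_{\rm i.i.d.}\normal(0,I_d/d).
\end{equation}
Mondelli and Montanari \cite{MM19} relate this learning problem to the decomposition of the tensor $T(w)=\sum_{i\le r}w_i^{\otimes3}$. Their assumption and their main theorem are as follows.

\begin{conjecture}[Hardness of Tensor Decomposition {\cite[Conjecture 1]{MM19}}]\label{conj}
There is $\epsilon_0>0$ with the following property. Fix $\delta>0$ and $\epsilon\in(0,\epsilon_0)$, let $r=r(d)\ge d^{3/2+\delta}$, and draw $w\sim\cW_{d,r}$. No polynomial-time algorithm maps $T(w)$ to $r$ unit vectors $\hat w$ that satisfy $\corr(w,\hat w)\ge\epsilon$ with probability at least $1/2$.
\end{conjecture}

\begin{theorem}[Hardness of Learning {\cite[Theorem 1]{MM19}}]\label{th:main}
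Let $\sigma(t)=a_0+a_1t+a_3t^3$ with $a_3\ne0$, let $d^{3/2+\delta}\le r=r(d)\le d^{2-\delta}$ for a fixed $\delta>0$, and draw $w\sim\cW_{d,r}$. The choice $\hat w=w$ has zero error. Yet, if Conjecture \ref{conj} holds, there is a sequence $\eta(r,d)\to0$ such that the output of every polynomial-time learner satisfies, with high probability,
\begin{equation}\label{eq:main}
\err(\hat w)\ge\big(1-\eta(r,d)\big)\Var(y).
\end{equation}
\end{theorem}

Labels can be computed from $T(w)$, so the substance of the theorem is that small correlation forces large error. The proof in \cite[Appendix B]{MM19} uses five net arguments, expansions that pass from the $g_i$ to the $w_i$, a separate analysis of $\sum_{i\neq j}\<w_i,w_j\>^3$, and a computation with Stein's lemma for $\sum_iw_i$. We replace all of this by three observations.
\begin{itemize}
\item \emph{The centering can be ignored in a union bound.} An event that involves only half of the weights is at most $3^{d/2}$ times as likely as it is for independent uniform vectors. We therefore never approximate $w_i$ by $g_i$.
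\item \emph{One uniform estimate suffices.} We clip the overlaps $\<w_i,v\>$ at a level that tends to zero. The clipped sum is small for all unit vectors $v$, and near-orthogonality controls the rest deterministically. Taking $v=\hat w_j$ bounds the gain of the predictor, and taking $v=w_j$ gives the variance of the labels.
\item \emph{The cross terms in the linear part have a sign.} The $z_i$ sum to zero and are negatively correlated, which gives $\|\sum_iw_i\|^2=o(r)$ in a few lines.
\end{itemize}

Two points in the statement deserve comment.

\begin{remark}
The condition $a_3\neq0$ is not written in \cite{MM19}, but it is needed. If $a_3=0\ne a_1$, then $d$ examples determine $s=\sum_iw_i$. Any representation of $s$ as a sum of $r$ unit vectors has zero error, whereas $\Var(y)=a_1^2\|s\|^2>0$ almost surely. If $a_1=a_3=0$, both sides of \eqref{eq:main} vanish.
\end{remark}

\begin{remark}\label{rem:half}
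The reduction in \cite{MM19} calls the learner once, so it preserves the success probability. It yields \eqref{eq:main} with high probability if Conjecture \ref{conj} is read with every positive constant in place of $1/2$. Under that reading, our proof consists of Section \ref{sec:red} and Appendix \ref{app:lower} alone. Appendix \ref{app:amp}, which has no counterpart in \cite{MM19}, shows that the constant $1/2$ is enough.
\end{remark}

After reviewing earlier work, we fix conventions in Section \ref{sec:prel}. Section \ref{sec:lower} states an unconditional lower bound on the error, and Section \ref{sec:red} derives Theorem \ref{th:main} from it. The remaining proofs are in the two appendices.

\subsection{Related Work}

Random third-order tensors with independent components can be decomposed in polynomial time up to rank $d^{3/2}$, within logarithmic factors \cite{MSS16}. Beyond this rank, Wein \cite{Wei23} proves that low-degree polynomials fail on a variant of the problem, and Jha, Mazzali and Xu \cite{JMX26} give subexponential-time algorithms. Both results concern components drawn from the hypercube, and both are consistent with Conjecture \ref{conj}.

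The only earlier proof of Theorem \ref{th:main} that we know of is the one in \cite{MM19}. We keep its outline: labels are simulated from the tensor, the error is expanded in Hermite polynomials (see also \cite{GLM18}), and a Chernoff bound is applied to clipped overlaps on a net. None of its lemmas is assumed.

The other ingredients also have precedents. Treating large and small overlaps separately goes back at least to Bourgain \cite{Bou99}. For overcomplete tensors, this is done in \cite{AGJ14,GM17}, where restricted isometry controls the large overlaps; here pairwise near-orthogonality is enough. Comparing part of a sample conditioned on its sum with an independent sample is classical \cite{DF88}, and we need only a crude Gaussian version. The amplification ends with Yao's direct product argument \cite{Yao82}, see \cite{HS23} for its use in self-reductions. To reach a product distribution, we pass to a planted model, in the spirit of \cite{AC08}, through a second moment computation of the kind used for balancing Gaussian vectors \cite{TMR20}.

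\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Computational Model}

We write $[r]=\{1,\dots,r\}$, $\mathbf 1$ for the all-ones vector, and $S^{d-1}$ for the unit sphere. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$. When an algorithm is involved, the probability also covers its examples and its internal randomness. Inequalities in proofs are claimed for large $d$ and $r$.

An algorithm is a finite randomized program that is given the dimension, the rank and the coefficients of $\sigma$. As in \cite{MM19}, numerical precision is disregarded: arithmetic and Gaussian sampling are exact. A polynomial-time learner draws polynomially many examples. Conjecture \ref{conj} is understood asymptotically: each algorithm has success probability below $1/2$ for all large $d$.

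\subsection{Standard Facts}

\noindent{\bf Hermite polynomials.} If $\sigma$ is square integrable for the standard Gaussian measure, then $\sigma=\sum_{k\ge0}\hat\sigma_kh_k$, where the $h_k$ are the orthonormal Hermite polynomials. For unit vectors $u,v$, we have \cite[Proposition 11.31]{OD14}
\begin{equation}\label{eq:hermite}
\E_x\big\{h_k(\<u,x\>)\,h_\ell(\<v,x\>)\big\}=1_{\{k=\ell\}}\<u,v\>^k .
\end{equation}

\noindent{\bf Nearly orthogonal vectors.} If $v_1,\dots,v_m$ are unit vectors with $|\<v_i,v_j\>|\le\mu$ for $i\ne j$, then the eigenvalues of their Gram matrix are at most $1+m\mu$, by Gershgorin's theorem. Hence
\begin{equation}\label{eq:bessel}
\sum_{i=1}^m\<v_i,v\>^2\le(1+m\mu)\|v\|^2\qquad\text{for every }v.
\end{equation}

\noindent{\bf The sphere.} For $\theta\in(0,1)$, the sphere $S^{d-1}$ contains a $\theta$-net of at most $(3/\theta)^d$ points \cite[Lemma 5.2]{Ver12}. Let $\xi=\<u,v\>$, with $u$ uniform on $S^{d-1}$ and $v$ a fixed unit vector. If $g\sim\normal(0,I_d/d)$ is independent of $u$, then $\|g\|\xi\sim\normal(0,1/d)$, and $\E\|g\|^{2k}\ge1$ by Jensen's inequality. So the even moments of $\xi$ are at most those of $\normal(0,1/d)$. Expanding the exponential, we get
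\begin{equation}\label{eq:moments}
\E\{e^{d\xi^2/4}\}\le\sqrt2,\qquad \E\{\xi^4\}\le\frac3{d^2},\qquad \E\{\xi^6e^{d\xi^2/4}\}\le\frac{120\sqrt2}{d^3}\le\frac{170}{d^3}.
\end{equation}

\section{Lower Bound on Generalization Error}\label{sec:lower}

A general activation and a general number $R$ of estimated weights require no extra work, so we allow both. The next result is proved in Appendix \ref{app:lower}.

\begin{theorem}[Small Correlation Forces Large Error]\label{th:lower}
Fix a square integrable $\sigma$ with $\hat\sigma_2=0$ and $\nu=\sum_{k\ge3}\hat\sigma_k^2>0$. Let $r,d\to\infty$ with $r\log r=o(d^2)$, and draw $w\sim\cW_{d,r}$. There is a deterministic $\eta_0=o(1)$ such that, w.h.p., $|\Var(y)-\nu r|\le\eta_0r$ and
\begin{equation}\label{eq:lower}
\err(\hat w)\ge\Var(y)-4\nu R\,\corr(w,\hat w)-\eta_0\,(r+R)
\end{equation}
simultaneously for all $R\ge1$ and all unit vectors $\hat w_1,\dots,\hat w_R$.
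\end{theorem}

We note two consequences.
\begin{itemize}
\item The activation of Theorem \ref{th:main} equals $a_0+(a_1+3a_3)h_1+\sqrt6\,a_3h_3$, so it is covered with $\nu=6a_3^2$. For $R=r$, we obtain that, w.h.p. and uniformly in $\hat w$,
\begin{equation}\label{eq:ratio}
\err(\hat w)\ge\big(1-4\corr(w,\hat w)-o(1)\big)\Var(y).
\end{equation}
\item Taking $\corr(w,\hat w)=o(1)$ recovers \cite[Theorem 3]{MM19} for every non-affine activation allowed there. The condition $r=o(d^2/(\log d)^2)$ of that result is relaxed by a logarithmic factor.
\end{itemize}

\section{Generalization Error and Tensor Decomposition}\label{sec:red}

We now turn a learner that beats the constant predictor into a decomposition algorithm. The statement is unconditional.

\begin{theorem}[From Learning to Decomposition]\label{th:red}
Let $\sigma$ and $r$ be as in Theorem \ref{th:main}, and fix $\gamma,p\in(0,1)$. Suppose that, for infinitely many $d$, a polynomial-time learner achieves $\err(\hat w)\le(1-\gamma)\Var(y)$ with probability at least $p$. Then the following hold along an infinite sequence of dimensions.
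\begin{enumerate}
\item Given $T(w)$ with $w\sim\cW_{d,r}$, a polynomial-time algorithm achieves $\corr(w,\hat w)\ge\gamma/5$ with probability at least $p-o(1)$.
\item There are constants $N\in\mathbb N$ and $\epsilon>0$ such that, given $T(w)$ with $w\sim\cW_{d,m}$ and $m=\lfloor r/(N+1)\rfloor$, a polynomial-time algorithm outputs $m$ unit vectors with $\corr(w,\hat w)\ge\epsilon$ with probability at least $2/3-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the first claim]
Let $T=T(w)$. The weights have unit norm, so $\sum_\ell T_{j\ell\ell}$ is the $j$-th coordinate of $\sum_iw_i$. Therefore
\[
y(x)=ra_0+a_1\sum_{j,\ell}T_{j\ell\ell}\,x_j+a_3\<T,x^{\otimes3}\>.
\]
Let $\mathcal A$ be the algorithm that draws Gaussian inputs, labels them by this formula, runs the learner, and returns its output. By \eqref{eq:ratio}, outside an event of probability $o(1)$, an error of at most $(1-\gamma)\Var(y)$ implies $\corr(w,\hat w)\ge\gamma/5$.
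\end{proof}

The second claim is the amplification mentioned in Remark \ref{rem:half}, and it is proved in Appendix \ref{app:amp}.

\begin{proof}[Proof of Theorem \ref{th:main}]
In the second claim of Theorem \ref{th:red}, we have $m\ge d^{3/2+\delta/2}$ for large $d$, and we may decrease $\epsilon$ below $\epsilon_0$. Its conclusion then contradicts Conjecture \ref{conj}. (Under the reading in Remark \ref{rem:half}, the first claim already does.) Thus, for every polynomial-time learner and every fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:fixed}
\P\big(\err(\hat w)\le(1-\gamma)\Var(y)\big)\to0 .
\end{equation}
To obtain one sequence $\eta$ for all learners, enumerate them. Choose $d_2<d_3<\cdots$ so that, for $d\ge d_j$ and $\gamma=1/j$, the probability in \eqref{eq:fixed} is at most $1/j$ for each of the first $j$ learners. Set $\eta=1/j$ for $d_j\le d<d_{j+1}$.
\end{proof}

\appendix

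\section{Lower Bound on Generalization Error: Proof of Theorem \ref{th:lower}}\label{app:lower}

The first lemma removes the dependence among the weights. By exchangeability, it applies to any $m$ of them.

\begin{lemma}\label{lem:compare}
Let $w\sim\cW_{d,r}$, let $m<r$, and let $u_1,\dots,u_m$ be independent and uniform on $S^{d-1}$. For every measurable set $A$,
\[
\P\big((w_1,\dots,w_m)\in A\big)\le(1-m/r)^{-d/2}\;\P\big((u_1,\dots,u_m)\in A\big).
\]
\end{lemma}

\begin{proof}
The vector $(z_1,\dots,z_m)$ is centered Gaussian with covariance $\Sigma\otimes I_d/d$, where $\Sigma=I_m-\mathbf 1\mathbf 1^\sT/r$. Since $\Sigma^{-1}\succeq I_m$ and $\det\Sigma=1-m/r$, its density is everywhere at most $(1-m/r)^{-d/2}$ times that of $(g_1,\dots,g_m)$. Now normalize each vector.
\end{proof}

The second lemma is the uniform estimate. For Theorem \ref{th:main}, only the case $K(t)=t^3$ is needed.

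\begin{lemma}\label{lem:key}
Let $K(t)=\sum_{k\ge3}c_kt^k$, with $c_k\ge0$ and $\sum_kc_k=1$. Let $r,d\to\infty$ with $r\log r=o(d^2)$, and draw $w\sim\cW_{d,r}$. There is a deterministic $\beta=o(1)$ such that, w.h.p.,
\begin{align}
|\<w_i,w_j\>|&\le\mu:=\sqrt{12(\log r)/d+8/r}&&\text{for all }i\ne j,\label{eq:incoh}\\
\Big|\sum_{i=1}^rK(\<w_i,v\>)\Big|&\le2\max_i|\<w_i,v\>|+\beta&&\text{for all }v\in S^{d-1},\label{eq:uniform}\\
\Big|\sum_{i=1}^rK(\<w_i,w_j\>)-1\Big|&\le\beta&&\text{for all }j\in[r].\label{eq:diag}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:compare} with $m=2$, Markov's inequality and \eqref{eq:moments},
\[
\P(|\<w_1,w_2\>|>\mu)\le e^{2d/r}\cdot\sqrt2\,e^{-d\mu^2/4}=\sqrt2\,r^{-3}.
\]
A union bound over pairs gives \eqref{eq:incoh}. Set
\[
\tau=\sqrt{2\mu},\qquad \alpha=4\tau\log r+\frac{\sqrt{r\log r}}{d},\qquad \lambda=\frac{d\log r}{\alpha}.
\]
Then $\alpha\to0$, $d\le\lambda\le d/(4\tau)$, and $r\lambda^2/d^3\le d\log r$. Let $\phi(t)$ be the value of $K$ at the point of $[-\tau,\tau]$ nearest to $t$. Since $\tau\le1/2$, the function $\phi$ is $1$-Lipschitz, and $|\phi(t)|\le\min(|t|^3,\tau t^2)$.

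\medskip\noindent{\bf Small overlaps.} Let $\xi$ be as in \eqref{eq:moments}. By symmetry, only the even powers $k\ge4$ contribute to $\E\phi(\xi)$, so $|\E\phi(\xi)|\le\E\xi^4$. Also $|\lambda\phi(\xi)|\le d\xi^2/4$. The inequality $e^t\le1+t+t^2e^{|t|}/2$ and \eqref{eq:moments} give
\[
\E\big\{e^{\pm\lambda\phi(\xi)}\big\}\le1+\frac{3\lambda}{d^2}+\frac{85\lambda^2}{d^3}\le\exp\Big(\frac{88\lambda^2}{d^3}\Big).
\]
Split $[r]$ into two sets of size at most $2r/3$. For either set $J$ and a fixed unit vector $v$, Lemma \ref{lem:compare} and the Chernoff bound yield
\[
\P\Big(\Big|\sum_{i\in J}\phi(\<w_i,v\>)\Big|>91\alpha\Big)\le2\cdot3^{d/2}\exp\Big(-91\lambda\alpha+\frac{88r\lambda^2}{d^3}\Big)\le2\cdot3^{d/2}\,r^{-3d}.
\]
Take a union bound over the two sets and an $r^{-2}$-net of size at most $(3r^2)^d$. The total failure probability is at most $4(3^{3/2}/r)^d=o(1)$. Moving $v$ to the nearest point of the net changes the sum over $[r]$ by at most $1/r\le\alpha$. Hence, w.h.p.,
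\begin{equation}\label{eq:clipped}
\sup_{v\in S^{d-1}}\Big|\sum_{i=1}^r\phi(\<w_i,v\>)\Big|\le183\,\alpha .
\end{equation}

\noindent{\bf Large overlaps.} Assume \eqref{eq:incoh} and \eqref{eq:clipped}. Given a unit vector $v$, let $t_i=\<w_i,v\>$, $L=\{i:|t_i|>\tau\}$, and $s=\sum_{i\in L}t_i^2$. By \eqref{eq:bessel},
\[
s\le1+\mu|L|\le1+\mu s/\tau^2=1+s/2,
\]
so $s\le2$. The difference $K(t_i)-\phi(t_i)$ vanishes for $i\notin L$, and has absolute value at most $|t_i|^3$ for $i\in L$. Since $\sum_{i\in L}|t_i|^3\le2\max_i|t_i|$, we obtain \eqref{eq:uniform} with $\beta=184\alpha$. For $v=w_j$, we have $L=\{j\}$ because $\mu\le\tau<1$. The only nonzero difference is then $1-K(\tau)$, and $0\le K(\tau)\le\alpha$. This gives \eqref{eq:diag}.
\end{proof}

The third lemma shows that the linear part of the network is negligible.

\begin{lemma}\label{lem:linear}
If $w\sim\cW_{d,r}$ with $r\ge2$, then $\E\|\sum_iw_i\|^2\le r\,(2/d+1/r^2)$.
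\end{lemma}

\begin{proof}
Let $F(z)=z/\|z\|-z$. Since $\sum_iz_i=0$, we have $\sum_iw_i=\sum_iF(z_i)$. Comparing covariances, $(z_1,-z_2)$ has the law of $(\zeta+\zeta_1,\zeta+\zeta_2)$, where $\zeta\sim\normal(0,I_d/(rd))$ and $\zeta_1,\zeta_2\sim\normal(0,(1-2/r)I_d/d)$ are independent. As $F$ is odd,
\[
\E\<F(z_1),F(z_2)\>=-\E\big\|\E\{F(\zeta+\zeta_1)\mid\zeta\}\big\|^2\le0 .
\]
We may thus drop the cross terms:
\[
\E\Big\|\sum_iw_i\Big\|^2\le r\,\E(1-\|z_1\|)^2\le r\,\E(1-\|z_1\|^2)^2.
\]
Finally, $\|z_1\|^2$ has mean $1-1/r$ and variance at most $2/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $y_*$ and $\hat y_*$ be the networks \eqref{eq:model} with $\sigma$ replaced by $\sum_{k\ge3}\hat\sigma_kh_k$, and let $K(t)=\nu^{-1}\sum_{k\ge3}\hat\sigma_k^2t^k$. Different Hermite degrees are orthogonal by \eqref{eq:hermite}, and $\hat\sigma_2=0$. Hence
\begin{equation}\label{eq:split}
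\Var(y)=\hat\sigma_1^2\Big\|\sum_iw_i\Big\|^2+\E_x\{y_*^2\},\qquad
\err(\hat w)\ge\E_x\{(y_*-\hat y_*)^2\}\ge\E_x\{y_*^2\}-2\E_x\{y_*\hat y_*\}.
\end{equation}
By Lemma \ref{lem:linear} and Markov's inequality, $\|\sum_iw_i\|^2\le r(2/d+1/r^2)^{1/2}=o(r)$ w.h.p. By \eqref{eq:hermite} and Lemma \ref{lem:key}, w.h.p. and for all $\hat w$,
\begin{align*}
\E_x\{y_*^2\}&=\nu\sum_{j\le r}\sum_{i\le r}K(\<w_i,w_j\>)\in[\nu r(1-\beta),\,\nu r(1+\beta)],\\
\E_x\{y_*\hat y_*\}&=\nu\sum_{j\le R}\sum_{i\le r}K(\<w_i,\hat w_j\>)\le\nu R\,\big(2\corr(w,\hat w)+\beta\big).
\end{align*}
Substituting these three estimates into \eqref{eq:split} proves both assertions.
\end{proof}

\section{Amplifying the Success Probability: Proof of the Second Claim of Theorem \ref{th:red}}\label{app:amp}

The plan is to add fresh random tensors to the given one, and to run the learner many times. We must check that the learner still succeeds when its weights come in blocks that are centered separately. We use two standard bounds.
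\begin{itemize}
\item For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver12}.
\item If $b\in\R^r$ is fixed and $S\subseteq[r]$ is uniform among the sets of a given size, then
\begin{equation}\label{eq:hoeff}
\P\Big(\Big|\sum_{i\in S}b_i-\frac{|S|}r\sum_{i=1}^rb_i\Big|\ge t\Big)\le2(r+1)\,e^{-2t^2/\|b\|^2}.
\end{equation}
To see this, select indices independently with probability $|S|/r$ and apply Hoeffding's inequality. Then condition on selecting exactly $|S|$ indices, which is the most likely count.
\end{itemize}

We first show that nearly centered vectors have almost the same directions, in law, as exactly centered ones. Let $\cW^s_{d,m}$ be the law of $(g_i/\|g_i\|)_{i\le m}$ given $\sum_{i\le m}g_i=s$. This conditioning amounts to centering the $g_i$ and adding $s/m$ to each, so $\cW^0_{d,m}=\cW_{d,m}$.

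\begin{lemma}\label{lem:shift}
If $d^{3/2}\le m\le d^2$, then the total variation distance between $\cW^s_{d,m}$ and $\cW_{d,m}$ tends to zero, uniformly over $\|s\|\le m^{-2}$.
\end{lemma}

\begin{proof}
Write $g_i=\rho_iu_i$ in polar coordinates, and let $U$ be the $d\times m$ matrix with columns $u_i$. The directions are uniform, and the radii are independent of them, with density $f(\rho)\propto\prod_i\rho_i^{d-1}e^{-d\rho_i^2/2}1_{\{\rho_i>0\}}$. Let $\psi$ be the centered Gaussian density of $\sum_ig_i=U\rho$. Given $U\rho=s$, the pair $(U,\rho)$ has law
\begin{equation}\label{eq:polar}
\frac{f(\rho)}{\psi(s)\sqrt{\det(UU^\sT)}}\;{\rm vol}_{U,s}({\rm d}\rho)\,{\rm d}U,
\end{equation}
where ${\rm d}U$ is the uniform law and ${\rm vol}_{U,s}$ is Euclidean volume on $\{\rho:U\rho=s\}$. This holds for every $s$, and not only almost every $s$. Indeed, the open set $\{\rho>0,\ \det(UU^\sT)>0\}$ carries both measures, and their integrals against a continuous function with compact support in this set are continuous in $s$.

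Let $h=U^\sT(UU^\sT)^{-1}s$. The translation $\rho\mapsto\rho+h$ takes ${\rm vol}_{U,0}$ to ${\rm vol}_{U,s}$ and does not change the directions. Conditionally on a zero sum, each $\rho_iu_i$ is $\normal(0,(1-1/m)I_d/d)$, and $\sum_i\rho_i^2u_iu_i^\sT$ has the unconditional law of $\sum_{i<m}g_ig_i^\sT$. By the singular value bound, w.h.p. all $\rho_i$ lie in $[1/2,2]$ and $\sum_i\rho_i^2u_iu_i^\sT\succeq4I_d$. On this event $UU^\sT\succeq I_d$, so $\|h\|\le\|s\|$. Since $|\partial_i\log f|\le4d$ on $[1/4,3]^m$, we get there
\[
f(\rho+h)\ge e^{-4d\sqrt m\,\|s\|}f(\rho)=(1-o(1))f(\rho).
\]
As $\psi(s)\le\psi(0)$, formula \eqref{eq:polar} gives $\cW^s_{d,m}(A)\ge\cW_{d,m}(A)-o(1)$, uniformly over measurable sets $A$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem \ref{th:red}]
Fix $N$ with $(2/3)^N<p$, and set $m=\lfloor r/(N+1)\rfloor$ and $\kappa=\gamma/(7(N+1))$. We work along an infinite sequence of dimensions on which the learner succeeds with probability at least $p$ and $r\bmod(N+1)$ is constant, so that $m$ determines $r$. The constants $c,C>0$ may depend on $N$ and $\gamma$, and may change between occurrences.

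Let $w\sim\cW_{d,r}$, and let $\hat w$ be the output of the algorithm $\mathcal A$ of Section \ref{sec:red} on $T=T(w)$. Independently, draw a uniform partition $\pi=(S_0,\dots,S_N)$ of $[r]$ with $|S_1|=\dots=|S_N|=m$, so that $|S_0|\ge m$. Put $T_\ell=\sum_{i\in S_\ell}w_i^{\otimes3}$. We call block $\ell$ \emph{detected} if $\max_j\<T_\ell,\hat w_j^{\otimes3}\>\ge\kappa$, and we let $\cD_\pi$ be the event that blocks $1,\dots,N$ are all detected.

\medskip\noindent{\bf First step: a successful learner detects every block.} Let $\cG$ be the event that $\err(\hat w)\le(1-\gamma)\Var(y)$ and that the conclusions of Theorem \ref{th:lower} and of Lemma \ref{lem:key}, with $K(t)=t^3$, hold. Then $\P(\cG)\ge p-o(1)$. Write $\hat T=T(\hat w)$ and $b_i=\<w_i^{\otimes3},\hat T\>$. By \eqref{eq:hermite} and \eqref{eq:split}, $\err(\hat w)\ge\nu\|T-\hat T\|^2$. So, on $\cG$, we have $\|T-\hat T\|^2\le(1-\gamma+o(1))r$ and $\|T\|^2=(1+o(1))r$. It follows that
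\[
\sum_ib_i=\<T,\hat T\>\ge\gamma r/3,\qquad \|\hat T\|^2\le9r,\qquad \|b\|^2\le9r(1+r\mu^3)\le r^2d^{-4/3},
\]
where we applied \eqref{eq:bessel} to the tensors $w_i^{\otimes3}$. Since $\sum_{i\in S_\ell}b_i=\sum_{j\le r}\<T_\ell,\hat w_j^{\otimes3}\>$, block $\ell$ is detected whenever this sum is at least $\gamma m/6$. By \eqref{eq:hoeff} with $t=\gamma m/6$,
\begin{equation}\label{eq:detect}
\P(\cG\setminus\cD_\pi)\le e^{-cd^{4/3}}.
\end{equation}

\noindent{\bf Second step: centering the blocks.} Let $Z$ be the $r\times d$ matrix with rows $z_i$. Let the $N$ columns of $Q_\pi$ form an orthonormal basis of the vectors in $\R^r$ that are constant on each block and have zero sum. For each $\pi$, the matrix $Y_\pi=\sqrt d\,Q_\pi^\sT Z$ is standard Gaussian. Let $\cB_\pi$ be the event that all its entries lie in $[-r^{-3},r^{-3}]$. Then
\[
q:=\P(\cB_\pi)=(1-o(1))\big(2r^{-3}/\sqrt{2\pi}\big)^{Nd}\ge e^{-Cd\log r}.
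\]
We claim that $\Lambda=\P(\cB_\pi\mid Z)/q$ tends to $1$ in $L^2$. Its mean is $1$. For the second moment, let $\pi'$ be an independent copy of $\pi$, and set $M=Q_\pi^\sT Q_{\pi'}$ and $X=\|M\|^2$. Given $\pi,\pi'$, stacking $Y_\pi$ on $Y_{\pi'}$ produces $d$ independent Gaussian columns whose covariance has determinant $\det(I_N-M^\sT M)\ge1-X$. Therefore
\[
q^{-2}\,\P(\cB_\pi\cap\cB_{\pi'}\mid\pi,\pi')\le(1+o(1))\,e^{CXd\log r}.
\]
Indeed, for $X\le1/2$, bounding the density by its maximum shows that the left side is at most $(1+o(1))(1-X)^{-d/2}$. For $X>1/2$, it is at most $1/q$.

Now $X$ is the sum of the $N(N+1)$ terms $(\sum_{i\in S_\ell}v_i)^2/|S_\ell|$, where $0\le\ell\le N$ and $v$ is a column of $Q_{\pi'}$. Each $v$ has unit norm and zero sum, so \eqref{eq:hoeff} gives $\P(X\ge t)\le Cre^{-crt}$. Thus $X$ is stochastically dominated by $C(\log r+E)/r$, with $E$ a standard exponential variable. Since $d(\log r)^2=o(r)$, we get $\E\Lambda^2\le(1+o(1))\E e^{CXd\log r}\to1$, which proves the claim.

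Combining the claim with \eqref{eq:detect}, we find
\[
\P(\cD_\pi\mid\cB_\pi)\ge\E\{1_{\cG}\Lambda\}-e^{-cd^{4/3}}/q\ge p-o(1).
\]
Given $\pi$, the matrix $Y_\pi$ and the block sums $s_\ell=\sum_{i\in S_\ell}z_i$ determine each other. On $\cB_\pi$, we have $\|s_\ell\|\le\sqrt{r/d}\,\|Y_\pi\|\le r^{-2}$. Given $\pi$ and these sums, the blocks of weights are independent, with laws $\cW^{s_\ell}_{d,|S_\ell|}$. By Lemma \ref{lem:shift}, we may set every $s_\ell$ to zero at a cost $o(1)$. We conclude that, if the blocks are drawn \emph{independently} from the laws $\cW_{d,|S_\ell|}$, then $\mathcal A$, run on $T_0+\dots+T_N$, detects all of the blocks $1,\dots,N$ with probability at least $p-o(1)$.

\medskip\noindent{\bf Third step: the direct product argument.} In this independent model, call a value of block $1$ \emph{easy} if, conditionally on it, block $1$ is detected with probability at least $1/d$. Blocks $1,\dots,N$ play symmetric roles, and each is both detected and not easy with probability at most $1/d$. Hence
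\[
p-o(1)\le\P(\text{easy})^N+N/d ,
\]
and the choice of $N$ gives $\P(\text{easy})\ge2/3$.

Given $T_1=T(w)$ with $w\sim\cW_{d,m}$, repeat the following $d^2$ times: draw the other blocks afresh and run $\mathcal A$ on $T_0+\dots+T_N$. Among all the vectors returned, select $v$ maximizing $\<T_1,v^{\otimes3}\>$, and output $m$ copies of it. This takes polynomial time. If $w$ is easy, then $\<T_1,v^{\otimes3}\>\ge\kappa$ with probability at least $1-e^{-d}$. By \eqref{eq:uniform} at rank $m$, outside an event of probability $o(1)$, this inequality forces $\max_i|\<w_i,v\>|\ge\kappa/3$. The second claim follows with $\epsilon=\kappa/3$.
\end{proof}

\end{document}
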